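\documentclass[12pt]{article}
\usepackage{latexsym,amsfonts,amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\begin{document}

\title{\bf On the probability that a Rademacher sum strictly exceeds its standard deviation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Let $(\epsilon_i)$ be a Rademacher sequence and let $X=a_1\epsilon_1+\cdots+a_n\epsilon_n$, where all $a_i$ are nonzero. Hitczenko and Kwapie\'n conjectured that $P(|X|\geq\|a\|)\geq\frac7{32}$. This was proved by Hu, Lan and Sun for $n\leq7$ and by Hollom and Portier for all $n$. We obtain three bounds for the smaller quantity $p=P(|X|>\|a\|)$. First, for every $A>0$ we have $p\geq\frac7{32}-n^{-A}$ once $n$ is large enough in terms of $A$. Second, the sharp bound $p\geq\frac3{16}$ holds unless $n\in\{1,4,9\}$ and all $|a_i|$ are equal. Third, under the constraint $\max|a_i|\leq\|a\|/m$, with $m$ a positive integer, $p$ is minimized by $m^2$ equal coefficients, and the minimum exceeds $\frac7{32}$ for $m\geq5$. The first two proofs use published computer-assisted inequalities. No new machine computation is needed.
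\end{abstract}

\section{Introduction}

Given a unit vector $a\in\mathbb R^n$, how many of the $2^n$ numbers $\pm a_1\pm\cdots\pm a_n$ must lie outside $(-1,1)$, and how many must lie outside $[-1,1]$? Both questions are counterparts of Tomaszewski's problem, which was solved by Keller and Klein \cite{KK22}. The first now has a complete answer. This paper is about the second.

Let $\epsilon_1,\epsilon_2,\dots$ be independent and uniform on $\{-1,1\}$. For $a\in\mathbb R^n$ we write $a\cdot\epsilon=\sum a_i\epsilon_i$ and $\|a\|^2=\sum a_i^2$, and we put $S_N=\epsilon_1+\cdots+\epsilon_N$. Following Hu, Lan and Sun \cite{HLS}, define
\begin{align*}
G_n&=\inf\{P(|a\cdot\epsilon|\geq\|a\|):a\in\mathbb R^n\},\\
G_n'&=\inf\{P(|a\cdot\epsilon|>\|a\|):a\in(\mathbb R\setminus\{0\})^n\}.
\end{align*}

Burkholder \cite{Bu68} proved that $\inf_nG_n>0$, and Hitczenko and Kwapie\'n \cite{HK94} conjectured that this infimum is $\frac7{32}$. Oleszkiewicz \cite{Ol96} obtained the lower bound $\frac1{10}$. Hu, Lan and Sun \cite{HLS} proved $G_7=\frac7{32}$, and Dvo\v r\'ak and Klein \cite{DK22} proved $G_n\geq\frac3{16}$ for all $n$. Finally, Hollom and Portier \cite{HP25} established the conjecture.

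The constants $G_n'$ behave irregularly. By \cite{HLS}, the first seven are
$$
0,\quad\tfrac12,\quad\tfrac14,\quad\tfrac18,\quad\tfrac14,\quad\tfrac3{16},\quad\tfrac7{32}.
$$
For $n\geq8$, the best lower bounds that we know of are $G_n'\geq\frac18$, due to Dvo\v r\'ak and Klein \cite[Theorem 1.2]{DK22}, and $G_n'\geq\frac7{32}-O(n^{-1/2})$. The latter follows from \cite{HP25} by subtracting Erd\H os' bound \cite{Er45} for the atoms at $\pm\|a\|$. These atoms can have order $n^{-1/2}$, so subtracting them cannot give a better rate.

We prove the following three results.
\begin{itemize}
\item For every $A>0$ and all sufficiently large $n$,
$$
\tfrac7{32}-n^{-A}\leq G_n'\leq\tfrac7{32}
$$
(Theorem \ref{thm-asy}). Thus the Hitczenko--Kwapie\'n inequality holds for strict exceedance, up to an error smaller than every power of $n$.
\item Apart from three explicit vectors, up to symmetries, every $a\neq0$ satisfies $P(|a\cdot\epsilon|>\|a\|)\geq\frac3{16}$ (Theorem \ref{thm-316}). In particular, $\min_{n\geq5}G_n'=G_9'=\frac{23}{128}$.
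\item If $m\in\mathbb N$ and $0<\max|a_i|\leq\|a\|/m$, then $P(|a\cdot\epsilon|>\|a\|)\geq P(|S_{m^2}|>m)$ (Corollary \ref{cor-flat}). This is sharp for every $m$, and is larger than $\frac7{32}$ for $m\geq5$.
\end{itemize}
The first result uses the main theorem of \cite{HP25}. The second uses that theorem and an estimate from \cite{DK22}. Both inputs have computer-assisted proofs and are stated in Section 3.1. The third result is independent of them. We do not determine $G_n'$ exactly for $n=8$ or $n\geq10$.

Section 2 treats vectors with bounded coefficients, Section 3 proves the bound $\frac3{16}$, and Section 4 proves the asymptotic estimate.

\section{A sharp bound for bounded coefficients}

For $\alpha,\beta>0$ let
$$
I(\alpha,\beta)=\frac{\Gamma(\alpha+\beta)}{\Gamma(\alpha)\Gamma(\beta)}\int_0^{1/2}y^{\alpha-1}(1-y)^{\beta-1}\,dy.
$$
For real $N\geq0$ and $t\geq-1$, put
$$
D(N,t)=I\left(\frac{N+t}2+1,\frac{N-t}2\right)\quad\text{if }t<N,
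$$
and $D(N,t)=0$ otherwise. The first argument of $I$ is at least the second, so $D\leq\frac12$. If $N$ and $t$ are nonnegative integers of the same parity, then $D(N,t)=P(S_N>t)$ by the beta integral for binomial tails.

\begin{thm}\label{thm-flat}
Let $h,N>0$ and $t\geq0$. If $\max|a_i|\leq h$ and $\|a\|^2\geq Nh^2$, then
$$
P(a\cdot\epsilon>th)\geq D(N,t).
$$
\end{thm}

Taking $h=\|a\|/m$, $N=m^2$ and $t=m$ gives the following.

\begin{cor}\label{cor-flat}
If $m\in\mathbb N$ and $0<\max|a_i|\leq\|a\|/m$, then
$$
P(|a\cdot\epsilon|>\|a\|)\geq P(|S_{m^2}|>m).
$$
Equality holds for $a=(1,\dots,1)\in\mathbb R^{m^2}$.
\end{cor}

\begin{rem}\label{rem-flat}
For $m=2,3,4,5$ the bound equals $\frac18$, $\frac{23}{128}$, $\frac{6885}{32768}$ and $\frac{962689}{4194304}=0.2295\ldots>\frac7{32}$. By Lemma \ref{lem-D} (i) it is nondecreasing in $m$, and it tends to the Gaussian value $0.3173\ldots$.
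\end{rem}

We prove the theorem by conditioning on the sign of the largest coefficient. Dvo\v r\'ak and Klein \cite[Section 3.3]{DK22} iterated this recursion numerically. The next lemma shows that the explicit function $D$ is preserved by it as a lower bound.

\subsection{A lemma}

\begin{lem}\label{lem-D}
Suppose that $0\leq t<N$.

\noindent (i) $D(\lambda^2N,\lambda t)\geq D(N,t)$ for all $\lambda\geq1$.

\noindent (ii) If $N\geq1$, then $D(N-1,t-1)+D(N-1,t+1)\geq2D(N,t)$.
\end{lem}

\noindent{\bf Proof.} (i) The pair $(\lambda^2N,\lambda t)$ again satisfies the hypothesis, so it suffices to show that the derivative in $\lambda$ at $\lambda=1$ is nonnegative. The substitution $y=(1+\tanh z)/2$ gives $D(N,t)=P(Z<0)$, where $Z$ has a density $w(z)$ proportional to $e^{(t+1)z}(\cosh z)^{-N-1}$. This density decays exponentially. The derivative in question is therefore
$$
\Cov\big(1_{\{Z<0\}},\ tZ-2N\log\cosh Z\big).
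$$
The function
$$
(zw(z))'=\big[1+(t+1)z-(N+1)z\tanh z\big]w(z)
$$
has integral zero over each half-line. Hence the bracket, evaluated at $Z$, is uncorrelated with $1_{\{Z<0\}}$. Subtracting it, we can write the derivative as
\begin{equation}\label{cov}
\Cov\big(1_{\{Z<0\}},Z(\tanh Z-1)\big)-N\Cov\big(1_{\{Z<0\}},F(|Z|)\big),
\end{equation}
where $F(z)=2\log\cosh z-z\tanh z$.

The first covariance is positive, because $z(\tanh z-1)$ has the sign of $-z$. For $z\geq0$ we have $F'(z)=(\sinh z\cosh z-z)/\cosh^2z\geq0$, whereas
$$
P\big(Z<0\ \big|\ |Z|=z\big)=\big(1+e^{2(t+1)z}\big)^{-1}
$$
is decreasing. Thus the second covariance is nonpositive, and (\ref{cov}) is positive.

(ii) Put $\alpha=\frac{N+t}2+1$, $\beta=\frac{N-t}2$ and $c=2^{-N}\Gamma(N)/(\Gamma(\alpha)\Gamma(\beta))$. The standard recurrences for the incomplete beta function give
$$
D(N-1,t-1)=I(\alpha-1,\beta)=I(\alpha,\beta)+c
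$$
and, if $\beta>1$,
$$
D(N-1,t+1)=I(\alpha,\beta-1)=I(\alpha,\beta)-c.
$$
So (ii) is an equality when $\beta>1$. If $\beta\leq1$, then $(1-y)^{\beta-1}\leq y^{\beta-1}$ on $(0,\frac12)$. Hence
$$
I(\alpha,\beta)\leq\frac{\Gamma(N+1)}{\Gamma(\alpha)\Gamma(\beta)}\int_0^{1/2}y^{N-1}\,dy=c,
$$
and $D(N-1,t-1)\geq2D(N,t)$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm-flat}}

After increasing $h$, we may suppose that $\|a\|^2=Nh^2$. We prove by induction on the number of nonzero coefficients that
$$
P(a\cdot\epsilon>th)\geq D(N,t),\qquad N=\|a\|^2/h^2,
$$
for all $t\geq-1$ and all positive $h\geq\max|a_i|$. If $t<0$, the left side is at least $\frac12$ by symmetry. If $t\geq N$, the right side is zero. These two observations also cover $a=0$.

Let $0\leq t<N$. We may assume that $a_1=\max|a_i|$. Put $\lambda=h/a_1\geq1$, $N'=\lambda^2N\geq1$, $t'=\lambda t$ and $W=\sum_{i\geq2}a_i\epsilon_i$. The induction hypothesis, with $a_1$ in place of $h$, and Lemma \ref{lem-D} yield
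\begin{align*}
P(a\cdot\epsilon>th)&=\tfrac12P(W>(t'-1)a_1)+\tfrac12P(W>(t'+1)a_1)\\
&\geq\tfrac12D(N'-1,t'-1)+\tfrac12D(N'-1,t'+1)\\
&\geq D(N',t')\geq D(N,t).
\end{align*}
This completes the induction. \hfill$\square$

\section{A sharp bound for arbitrary coefficients}

\begin{thm}\label{thm-316}
Let $a\in(\mathbb R\setminus\{0\})^n$. Then
$$
P(|a\cdot\epsilon|>\|a\|)\geq\frac3{16},
$$
unless $n\in\{1,4,9\}$ and all $|a_i|$ are equal. In these cases the probability is $0$, $\frac18$ and $\frac{23}{128}$, respectively.
\end{thm}

\begin{rem}
The bound is attained at $a=(2,1,1,1,1,1)$. The theorem gives $G_9'=\frac{23}{128}$, and $G_n'\geq\frac3{16}$ for all $n\notin\{1,4,9\}$. The three exceptional vectors appear as examples in \cite[Section 1.4]{DK22}. What we prove is that there are no others.
\end{rem}

\subsection{Some lemmas}

The first three lemmas are known. We begin with part of the main theorem of Hollom and Portier.

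\begin{lem}[\cite{HP25}]\label{lem-HP}
Let $W$ be a Rademacher sum with variance $\sigma^2>0$, and let $(c,q)$ be one of the pairs
$$
\left(\tfrac15,\tfrac{29}{128}\right),\quad\left(\tfrac13,\tfrac3{16}\right),\quad\left(\tfrac23,\tfrac18\right),\quad\left(1,\tfrac7{64}\right).
$$
Then $P(W\geq\sqrt c\,\sigma)\geq q$. In particular, $P(W>x)\geq q$ whenever $x^2<c\sigma^2$.
\end{lem}

\begin{lem}[\cite{DK22}]\label{lem-DK}
Let $\|a\|=1$ and $a_1\geq\cdots\geq a_n>0$. If $a_1\leq0.7$, $a_3\leq0.325$ and $a_1+a_2+a_3\leq1$, then $P(a\cdot\epsilon>1)\geq\frac3{32}$.
\end{lem}

This is given by inequalities (12), (13) and (16) of the arXiv version of \cite{DK22}; see Sections 4.1.1 and 4.1.3 there. The conclusion is applied there to $P(a\cdot\epsilon\geq1)$, but (12) is stated for strict tails, as we need.

\begin{lem}[\cite{Er45}]\label{lem-Er}
Let $x\geq0$ and $1\leq k\leq t$. Suppose that a Rademacher sum $W$ has $t$ positive coefficients, any $k$ of which add up to more than $x$. Then, for every $y$, $2^tP(|W-y|\leq x)$ is at most the sum of the $k$ largest binomial coefficients $\binom tj$. For $k=1$ this gives $P(|W-y|\leq x)\leq t^{-1/2}$.
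\end{lem}

\begin{lem}\label{lem-small}
Let $R$ be a Rademacher sum with positive coefficients, let $\rho\geq0$, and suppose that $P(|R|\leq\rho)>\frac14$. Call a coefficient large if it exceeds $\rho$, and let $s$ be the Euclidean norm of the vector of the remaining coefficients. Then there are at most eight large coefficients, any two of them differ by at most $\rho$, and $s\leq8\rho$.
\end{lem}

\noindent{\bf Proof.} The first assertion follows from Lemma \ref{lem-Er}, since $\binom94/2^9<\frac14$. For the second (cf.\ \cite[Observation 3.2]{DK22}), suppose that two coefficients satisfy $w'>\rho$ and $w-w'>\rho$. The four numbers $\pm w\pm w'$ are then more than $2\rho$ apart, so conditioning on the other signs gives $P(|R|\leq\rho)\leq\frac14$.

Finally, suppose that $s>8\rho$. By the Berry--Esseen inequality with constant $0.56$ \cite{Sh10}, the sum formed by the remaining coefficients lies in any given closed interval of length $2\rho$ with probability at most
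$$
\frac{2\rho}{s\sqrt{2\pi}}+\frac{1.12\rho}s\leq\frac{2\rho}s<\frac14.
$$
Conditioning on the signs of the large coefficients gives a contradiction. \hfill$\square$

\begin{lem}\label{lem-nine}
Let $n\geq9$, and let $b\in\mathbb R^n$ have nine coordinates equal to $\frac13$ and the others equal to zero. If $\|a\|=1$ and $0<\|a-b\|^2\leq\frac1{20}$, then $P(a\cdot\epsilon>1)>\frac3{32}$.
\end{lem}

\noindent{\bf Proof.} Put $v=a-b$. Since $a\cdot v=1-a\cdot b>0$, we have $\|a+tv\|>1$ for $t>0$. Lemma \ref{lem-HP} gives $P((a+tv)\cdot\epsilon>1)\geq\frac7{64}$. Letting $t\downarrow0$, we obtain
$$
P(a\cdot\epsilon>1)+P(a\cdot\epsilon=1,\ v\cdot\epsilon>0)\geq\frac7{64}.
$$
If $a\cdot\epsilon=1$, then $v\cdot\epsilon=1-b\cdot\epsilon\in\frac23\mathbb Z$. By Hoeffding's inequality, the second term is therefore at most $P(v\cdot\epsilon\geq\frac23)\leq e^{-40/9}<\frac1{64}$. \hfill$\square$

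\subsection{Proof of Theorem \ref{thm-316}}

The three exceptional values are binomial probabilities. Suppose that $a$ is not exceptional, with $\|a\|=1$ and $a_1\geq\cdots\geq a_n>0$, and set $a_i=0$ for $i>n$. Write $X=a\cdot\epsilon$ and assume, for a contradiction, that $P(X>1)<\frac3{32}$.

If $a_1>\frac12$, then $(1-a_1)^2<\frac13(1-a_1^2)$, since $a_1<1$. Lemma \ref{lem-HP} applied to $X-a_1\epsilon_1$ would give $P(X>1)\geq\frac12\cdot\frac3{16}$. If $a_3+a_4+a_5>1$, Lemma \ref{lem-Er} would give $P(|X|\leq1)\leq\frac{25}{32}$. Hence
\begin{equation}\label{basic}
a_1\leq\tfrac12,\qquad a_3+a_4+a_5\leq1.
\end{equation}

Let $W=\sum_{i\geq4}a_i\epsilon_i$, $\sigma^2=\Var W$ and $T(x)=P(W>x)$. Put $x_0=1-a_1-a_2-a_3$ and $x_i=x_0+2a_i$ for $i=1,2,3$. Conditioning on the first three signs, we get
\begin{equation}\label{eight}
\sum_{i=0}^3\big[T(x_i)+T(2-x_i)\big]=8P(X>1)<\frac34.
\end{equation}

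We can estimate two tails together by adjoining a coefficient to $W$, a device used in \cite{Dz14} and \cite[Lemma 2.7]{HLS}. The sum $W+(a_2-a_3)\epsilon_1$ has variance $1-a_1^2-2a_2a_3$, and it exceeds $1-a_1$ with probability $\frac12[T(x_2)+T(x_3)]$. Lemma \ref{lem-HP} with $c=\frac23$ shows that
\begin{equation}\label{pair1}
4a_2a_3<(1-a_1)(5a_1-1)\quad\Longrightarrow\quad T(x_2)+T(x_3)\geq\tfrac14.
\end{equation}
Likewise, $W+(a_1-a_2)\epsilon_1$ has variance $1-a_3^2-2a_1a_2$. Using the threshold $1-a_3$ and $c=1$, we get
\begin{equation}\label{pair2}
a_1a_2<a_3(1-a_3)\quad\Longrightarrow\quad T(x_1)+T(x_2)\geq\tfrac7{32}.
\end{equation}
By Lemma \ref{lem-DK}, only the following two cases can occur.

\medskip
\textbf{Case 1}: $x_0<0$.

Here $a_1>\frac13$ and $T(x_0)\geq\frac12$, so $T(x_1)+T(x_2)+T(x_3)<\frac14$. Since $T(x_1)\leq T(x_2)\leq T(x_3)$, the hypotheses of both (\ref{pair1}) and (\ref{pair2}) fail. Consequently
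$$
a_3\geq f(a_1),\qquad a_1a_2\geq a_3(1-a_3),\qquad\text{where }f(x)=\tfrac14\left(6-5x-x^{-1}\right).
$$
The function $f$ is concave, with $f(\frac13)=\frac13$ and $f(\frac25)=f(\frac12)=\frac38$. Thus $a_3\geq\frac13$. This gives $a_1^2\geq\frac29$, so $a_1>\frac25$, and in turn $a_3\geq\frac38$.

Put $\eta=\frac12-a_3\in[0,\frac18]$ and $\rho=1-a_1-a_2$. Then
$$
0\leq\rho\leq1-2\sqrt{a_1a_2}\leq1-\sqrt{1-4\eta^2}\leq3\eta^2.
$$
Let $R=\sum_{i\geq3}a_i\epsilon_i$. From $P(X>1)\geq\frac14P(R>\rho)$ we get $P(|R|\leq\rho)>\frac14$. By Lemma \ref{lem-small}, every large coefficient of $R$ is at least $a_3-\rho$.

If $\eta=0$, this forces $a=(\frac12,\frac12,\frac12,\frac12)$, which was excluded. Let $\eta>0$. Since $3a_3-2\rho\geq\frac98-\frac3{32}>1$, (\ref{basic}) shows that $R$ has at most two large coefficients. Therefore
$$
s^2\geq\tfrac12-2a_3^2=2\eta(1-\eta)\geq\tfrac74\eta>576\eta^4\geq64\rho^2,
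$$
contrary to Lemma \ref{lem-small}.

\medskip
\textbf{Case 2}: $x_0\geq0$ and $a_3>0.325$.

Write $c=a_3\in(0.325,\frac13]$. Then $a_1\leq1-2c<0.35$, $x_0<0.025$, and $0<x_i\leq2-4c<0.7$ for $i=1,2,3$. Also
$$
\sigma^2\geq1-(1-2c)^2-2c^2=4c-6c^2>0.666.
$$
By Lemma \ref{lem-HP}, $T(x_i)\geq\frac7{64}$ for $i=1,2,3$. We claim that
\begin{equation}\label{six}
\sum_{i=1}^3\big[T(x_i)+T(2-x_i)\big]\geq\frac{24}{64}.
\end{equation}
To prove it, we use Theorem \ref{thm-flat} with $D(6,4)=\frac1{64}$.

Suppose first that $a_1\leq\frac13$, and take $h=\frac13$. Both $W$ and $W+(a_2-a_3)\epsilon_1$ have coefficients at most $h$ and variance at least $6h^2$. Since $2-x_1\leq4h$ and $1+a_1\leq4h$, we get $T(2-x_1)\geq\frac1{64}$ and $T(2-x_2)+T(2-x_3)\geq\frac2{64}$. This gives (\ref{six}).

Suppose next that $a_1>\frac13$. Then $4a_2a_3\leq(1-a_1)^2<(1-a_1)(5a_1-1)$, so (\ref{pair1}) gives $T(x_1)+T(x_2)+T(x_3)\geq\frac{23}{64}$. Take $h=(1+c)/4\geq c$. The inequality $6h^2\leq4c-6c^2$ is equivalent to $(3c-1)(17c-3)\leq0$, which holds. Since $2-x_1\leq4h$, we get $T(2-x_1)\geq\frac1{64}$, and again (\ref{six}) follows.

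By (\ref{eight}) and (\ref{six}), $T(x_0)<\frac38$, that is, $P(|W|\leq x_0)>\frac14$. Apply Lemma \ref{lem-small} to $W$ with $\rho=x_0$, and let $k\leq8$ be the number of large coefficients. We have $s^2\leq0.04$, so the squares of the large coefficients add up to more than $\frac58$. Each coefficient is at most $\frac13$, so $k\geq6$.

Case 2a: $k\in\{7,8\}$. Every large coefficient exceeds $\sqrt{5/64}-0.025>\frac14$. Applying Lemma \ref{lem-Er} to seven of them, we obtain $P(|W|\leq x_0)\leq\frac{35}{128}$ and $P(|W|\leq0.7)\leq\frac{91}{128}$. Hence
$$
\sum_{i=0}^3T(x_i)\geq\frac{93}{256}+3\cdot\frac{37}{256}>\frac34,
$$
contrary to (\ref{eight}).

Case 2b: $k=6$. Now $a_4,\dots,a_9$ exceed $\sqrt{5/48}-0.025>0.297$. Let $b$ have its first nine coordinates equal to $\frac13$ and the others zero. Then $a\neq b$ by assumption, and
$$
\|a-b\|^2\leq3(1/60)^2+6(0.037)^2+0.04<\tfrac1{20}.
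$$
Lemma \ref{lem-nine} gives the final contradiction. \hfill$\square$

\section{On the strict form of the Hitczenko--Kwapie\'n inequality}

\begin{thm}\label{thm-asy}
For every $A>0$ there exists $n_A$ such that, for all $n\geq n_A$ and all $a\in(\mathbb R\setminus\{0\})^n$,
$$
P(|a\cdot\epsilon|>\|a\|)\geq\frac7{32}-n^{-A}.
$$
\end{thm}

\begin{rem}
(a) Appending sufficiently small coordinates to $(1,1,1,1,1,1)$ shows that $G_n'\leq\frac7{32}$ for $n\geq6$. So the constant is optimal. Appending many small coordinates to an arbitrary vector shows that the theorem contains the inequality $G_n\geq\frac7{32}$. It is not a new proof of that inequality, which we use.

(b) The error term cannot be omitted for all $n\geq10$. The vectors $(2,2,1,\dots,1)\in\mathbb R^{10}$ (see \cite{DK22}), $(2,1,\dots,1)\in\mathbb R^{13}$ and $(1,\dots,1)\in\mathbb R^{16}$ give $\frac{55}{256}$, $\frac{873}{4096}$ and $\frac{6885}{32768}$, all below $\frac7{32}$. We do not know whether $G_n'=\frac7{32}$ for all large $n$.
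\end{rem}

The idea is as follows. If the atom at $\|a\|$ is not negligible, then the small coefficients form a nearly Gaussian sum. We replace them by equal coefficients $h$, and round the other coefficients randomly to $h\mathbb Z$. The rounding is arranged so that the norm of the new vector falls in the lower half of a gap between possible values of the new sum. Up to a negligible error, the non-strict probability for the new vector is then, on average, at most the strict probability for $a$.

\subsection{Some lemmas}

Fix $A\geq1$, and put
$$
r=\lceil12A\rceil,\qquad\gamma=\frac1{10r},\qquad L=\log n.
$$
From now on $n$ is large in terms of $A$. All $O(\cdot)$ and $o(\cdot)$ estimates depend only on $A$. Let $g$ be a standard normal variable independent of everything else, with density $\varphi$ and tail $Q(y)=P(g>y)$. We often use that $e^{-cL^2}$ is smaller than every power of $n$ when $c>0$ is fixed. We also use that
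\begin{equation}\label{shift}
|Q(y\pm\theta)-Q(y)|\geq\tfrac12\theta\varphi(y)\qquad\text{for }|y|\leq L,\ 0\leq\theta\leq L^{-2}.
\end{equation}

The next two lemmas are forms of the classical Edgeworth and de Moivre--Laplace approximations, with the main error written as a shift of the threshold.

\begin{lem}\label{lem-edge}
Let $U=\sum_j\xi_j+\rho g$, where $\rho>0$ and the $\xi_j$ are finitely many independent centered variables with $|\xi_j|\leq n^{-\gamma}$. Suppose that
$$
|\Var U-1|+\Big|\sum_jE\xi_j^3\Big|+\sum_jE\xi_j^4\leq\kappa\leq n^{-\gamma},
\qquad\int_{|t|>L}|Ee^{itU}|\frac{dt}{|t|}\leq n^{-A}.
$$
Then, for every real $y$,
$$
Q(y+\kappa L^4)-O(n^{-A})\leq P(U>y)\leq Q(y-\kappa L^4)+O(n^{-A}).
$$
\end{lem}

\noindent{\bf Proof.} Fix an integer $q$ with $\gamma(q-3)>A$. For $|t|\leq L$, expand $\log Ee^{it\xi_j}$ to order $q$. The $l$-th cumulant is $O(E|\xi_j|^l)$ and the remainder is $O(E|t\xi_j|^{q+1})$. Summing over $j$ gives
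$$
\log Ee^{itU}=-\frac{t^2}2+\sum_{l=2}^qc_l(it)^l+O(n^{-A}t^2),
$$
with real $c_l$ that are $O(\kappa)$ for $l\leq4$ and $O(\kappa n^{-\gamma})$ for $l>4$. Expanding the exponential of the sum to order $q$, we get
$$
Ee^{itU}=e^{-t^2/2}\Big(1+\sum_{l=2}^{q^2}d_l(it)^l+O(n^{-A}t^2)\Big),\qquad|t|\leq L,
$$
where the $d_l$ satisfy the same bounds as the $c_l$. By Fourier inversion and the integral hypothesis,
$$
P(U>y)=Q(y)+\varphi(y)\sum_{l=2}^{q^2}d_lH_{l-1}(y)+O(n^{-A}),
$$
where $H_l$ is the monic Hermite polynomial of degree $l$. For $|y|\leq L$ the sum is $O(\kappa L^3)$, and (\ref{shift}) gives the result. For $|y|>L$ the whole middle term is $O(n^{-A})$. \hfill$\square$

\begin{lem}\label{lem-bin}
If $N\geq\sqrt n$ is an integer and $\ell\in N+2\mathbb Z$, then
$$
P(S_N\geq\ell)\leq Q\left(\frac{\ell-1.01}{\sqrt N}\right)+O(n^{-A}).
$$
\end{lem}

\noindent{\bf Proof.} For $l\in N+2\mathbb Z$ with $|l|\leq2L\sqrt N$, Stirling's formula gives
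$$
P(S_N=l)=\big(1+O(L^4/N)\big)P\big(|\sqrt N\,g-l|\leq1\big).
$$
The other values of $l$ carry mass $O(n^{-A})$ for both distributions. Put $y=(\ell-1)/\sqrt N$. Sum over $l\geq\ell$ if $y\geq0$, and over $l<\ell$ otherwise. Since $Q(|y|)\leq2\varphi(y)$, we obtain
$$
P(S_N\geq\ell)=Q(y)+O(L^4\varphi(y)/N)+O(n^{-A}).
$$
For $|y|\leq L$, apply (\ref{shift}) with $\theta=0.01/\sqrt N$. For $|y|>L$ the middle term is $O(n^{-A})$. \hfill$\square$

\begin{lem}\label{lem-tail}
Let $a_1\geq\cdots\geq a_n>0$, and suppose that $P(a\cdot\epsilon=1)>n^{-A}$. Then there are integers $k$ and $K$, with $1\leq k<n$ and $K\geq\max(k,\sqrt n)$, such that
\begin{equation}\label{defh}
W=\sum_{j>k}a_j\epsilon_j,\qquad\sigma^2=\Var W,\qquad h=\frac{\sigma}{n^\gamma\sqrt K}
\end{equation}
satisfy
\begin{equation}\label{Wlow}
P(W>x)\geq Q\left(\frac{x+0.01h}\sigma\right)-O(n^{-A})\qquad\text{for all }x\in\mathbb R.
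\end{equation}
\end{lem}

\noindent{\bf Proof.} Suppose that the coefficients meet exactly $\nu$ of the intervals $(2^{-l-1},2^{-l}]$, $l\in\mathbb Z$. Using only intervals with $l$ of one parity, we can select at least $\nu/2$ coefficients, each more than twice the next. Their sign sums are distinct, so $P(a\cdot\epsilon=1)\leq2^{-\nu/2}$. Hence $\nu=O(L)$.

Put $k_i=\lfloor n^{1/2+5i\gamma}\rfloor$ for $0\leq i\leq r$, so that $k_r=n$. For $1\leq i\leq r$, the pigeonhole principle gives a set of indices $B_i\subset(k_{i-1},k_i]$ with $|B_i|\geq k_i/L^2$ whose coefficients lie in one dyadic interval. Let $u_i$ be the largest of these coefficients. All of them lie in $(u_i/2,u_i]$.

We claim that $u_{i+1}\geq n^{-1/5}u_i$ for some $1\leq i<r$. Suppose not. Choose $\lceil n^{1/6}\rceil$ indices from each $B_i$, and let $X_i$ be the corresponding part of $a\cdot\epsilon$. Then
$$
\Big|\sum_{j>i}X_j\Big|\leq2\lceil n^{1/6}\rceil n^{-1/5}u_i\leq u_i/2.
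$$
Given the signs at all unchosen indices and given $X_1,\dots,X_{i-1}$, the event $a\cdot\epsilon=1$ confines $X_i$ to a known interval of length $u_i$. By Lemma \ref{lem-Er}, $X_i$ falls in that interval with probability at most $n^{-1/12}$. Thus $P(a\cdot\epsilon=1)\leq n^{-r/12}\leq n^{-A}$, a contradiction.

Fix $i$ as in the claim. Put $u=u_i$, $u'=u_{i+1}$, $K=k_i$ and $k=\min B_i-1$. The largest coefficient of $W$ is $u$, and $W$ includes both $B_i$ and $B_{i+1}$. Therefore
\begin{equation}\label{usmall}
u\leq\frac{2L\sigma}{\sqrt K},\qquad u'\leq\frac{2L\sigma}{\sqrt{k_{i+1}}}\leq n^{-\gamma}h.
\end{equation}

We apply Lemma \ref{lem-edge} to $U=(W+Lu'g)/\sigma$ with
\begin{equation}\label{kappa}
\kappa=n^{-\gamma/2}h/\sigma=n^{-3\gamma/2}K^{-1/2}.
\end{equation}
By (\ref{usmall}), the summands $a_j\epsilon_j/\sigma$ are bounded by $n^{-\gamma}$. The expression in the moment hypothesis is at most $(L^2+1)u^2/\sigma^2\leq8L^4/K\leq\kappa$. Since $0\leq\cos x\leq e^{-x^2/2}$ on $[-1,1]$, we also have
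$$
|Ee^{it\sigma U}|\leq
\begin{cases}
e^{-\sigma^2t^2/2},&|t|\leq1/u,\\
e^{-n^{1/10}/(8L^2)},&1/u\leq|t|\leq1/u',\\
e^{-(Lu't)^2/2},&|t|\geq1/u'.
\end{cases}
$$
The middle line uses only the coefficients indexed by $B_{i+1}$ and the bound $u'/u\geq n^{-1/5}$. As $\log(u/u')\leq L$, these estimates give the integral hypothesis.

Finally, $P(W>x)\geq P(\sigma U>x+L^2u')-Q(L)$. Since $L^2u'+\sigma\kappa L^4=o(h)$, Lemma \ref{lem-edge} yields (\ref{Wlow}). \hfill$\square$

\subsection{Proof of Theorem \ref{thm-asy}}

Let $\|a\|=1$ and $a_1\geq\cdots\geq a_n>0$. Since $A$ is arbitrary, it suffices to prove
\begin{equation}\label{goal}
P(a\cdot\epsilon>1)\geq\frac7{64}-O(n^{-A}).
\end{equation}
If $a_1\leq\frac15$, this follows from Corollary \ref{cor-flat} and Remark \ref{rem-flat}. If $a_1>\frac23$, then $(1-a_1)^2<\frac15(1-a_1^2)$, and Lemma \ref{lem-HP} gives $P(a\cdot\epsilon>1)\geq\frac12\cdot\frac{29}{128}>\frac7{64}$. The same lemma gives (\ref{goal}) if $P(a\cdot\epsilon=1)\leq n^{-A}$.

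We may therefore assume that $\frac15\leq a_1\leq\frac23$ and that Lemma \ref{lem-tail} applies. Take $k,K,W,\sigma,h$ from that lemma, and put $Y=\sum_{i\leq k}a_i\epsilon_i$. Note that $h\sqrt K\leq n^{-\gamma}$ and $h/\sigma\leq n^{-1/4}$.

\medskip
\textbf{Step 1}: Rounding.

Let $\delta=(\delta_1,\dots,\delta_k)$ be independent of $\epsilon$, with independent centered coordinates such that $|\delta_i|\leq h$ and $a_i+\delta_i\in h\mathbb Z$. Put
$$
V=\sum_{i\leq k}E\delta_i^2,\qquad N=\left\lfloor\frac{\sigma^2-V}{h^2}\right\rfloor,\qquad\tau=h\sqrt N,\qquad\Delta=\sum_{i\leq k}a_i\delta_i.
$$
We have $|\tau^2+V-\sigma^2|\leq h^2$. Since $V\leq Kh^2=n^{-2\gamma}\sigma^2$, we also have $N\geq\sqrt n$ and $\tau/\sigma=1+o(1)$. For integers $|j|\leq7$, define
$$
b^{(j)}=(a_1+\delta_1+jh,\ a_2+\delta_2,\dots,a_k+\delta_k,\ h,\dots,h)\in(h\mathbb Z)^{k+N}.
$$
Let $\Omega$ be the event that $|\Delta|\leq Lh$ and $|\sum\delta_i^2-V|\leq Lh^2\sqrt K$. By Hoeffding's inequality, $P(\Omega^c)\leq4e^{-L^2/2}$. On $\Omega$,
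$$
\|b^{(j)}\|^2=1+2(\Delta+jha_1)+O(Lh^2\sqrt K),
$$
and hence
\begin{equation}\label{norm}
\|b^{(j)}\|=1+\Delta+jha_1+o(h).
\end{equation}

\medskip
\textbf{Step 2}: Placing the norm in a gap.

Let $s$ be the sum of the coordinates of $b^{(0)}$. All values of $b^{(j)}\cdot\epsilon$ lie in $s+jh+2h\mathbb Z$. Let $\theta_j\in[0,2)$ be the residue modulo $2$ of
$$
(s-1-\Delta)/h+j(1-a_1).
$$
Then
$$
t_j:=1+\Delta+jha_1+\theta_jh\in s+jh+2h\mathbb Z.
$$
Since $\frac13\leq1-a_1\leq\frac45$, seven consecutive terms of a progression with difference $1-a_1$ span a length of at least $2$, with gaps of at most $0.8$. So $\theta_j\in[1.1,1.9]$ for some $j\in\{1,\dots,7\}$, and also for some $j\in\{-7,\dots,-1\}$. Choosing between these two indices with suitable probabilities, we obtain a random integer $J$ such that $(\delta,J)$ is independent of $\epsilon$ and
$$
|J|\leq7,\qquad E[J\mid\delta]=0,\qquad1.1\leq\theta_J\leq1.9.
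$$

On $\Omega$, (\ref{norm}) gives $\|b^{(J)}\|>t_J-2h$. There $b^{(J)}\cdot\epsilon\geq\|b^{(J)}\|$ implies $b^{(J)}\cdot\epsilon\geq t_J$. Applying Lemma \ref{lem-HP} conditionally on $(\delta,J)$, we get
\begin{equation}\label{start}
\frac7{64}\leq P(b^{(J)}\cdot\epsilon\geq t_J)+O(n^{-A}).
\end{equation}

\medskip
\textbf{Step 3}: Comparison with the original sum.

Put $Z=\sum_{i\leq k}\delta_i(\epsilon_i-a_i)$. Given $\delta$, $J$ and $\epsilon_1,\dots,\epsilon_k$, the event in (\ref{start}) says that the last $N$ signs add up to at least $\ell$, where
$$
h\ell=1-Y-Z-Jh(\epsilon_1-a_1)+\theta_Jh.
$$
By the choice of $t_J$, we have $\ell\in N+2\mathbb Z$. Lemma \ref{lem-bin} and $\theta_J\geq1.1$ therefore give
$$
\frac7{64}\leq EQ(y-\zeta)+O(n^{-A}),\qquad y=\frac{1-Y-Z+0.09h}\tau,\quad\zeta=\frac{Jh(\epsilon_1-a_1)}\tau.
$$
Conditionally on $\delta$ and $\epsilon$, the number $y$ is fixed, while $\zeta$ is centered and $|\zeta|\leq14h/\tau$. If $|y|\leq L$, Taylor's formula and (\ref{shift}) show that
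$$
E[Q(y-\zeta)\mid\delta,\epsilon]=Q(y)+O(L\varphi(y)h^2/\tau^2)\leq Q(y-0.01h/\tau).
$$
If $|y|>L$, the left side is $Q(y)+O(n^{-A})$. Consequently
\begin{equation}\label{mid}
\frac7{64}\leq P(Z+\tau g>1-Y+0.08h)+O(n^{-A}).
\end{equation}

Now condition on $\epsilon$, and consider $U=(Z+\tau g)/\sigma$. The variables $\xi_i=\delta_i(\epsilon_i-a_i)/\sigma$ are independent, centered and bounded by $2h/\sigma\leq n^{-\gamma}$. Since $\sum_{i\leq k}a_i\leq\sqrt K$,
$$
\Var(Z\mid\epsilon)=\sum_{i\leq k}(1-2a_i\epsilon_i+a_i^2)E\delta_i^2=V+O(h^2\sqrt K).
$$
Thus the conditional variance of $U$ is $1+O(n^{-\gamma}h/\sigma)$. The third and fourth absolute moments of the $\xi_i$ add up to $O(Kh^3/\sigma^3)=O(n^{-2\gamma}h/\sigma)$. So the moment hypothesis of Lemma \ref{lem-edge} holds with $\kappa$ as in (\ref{kappa}). The integral hypothesis holds because of the Gaussian summand, as $\tau/\sigma=1+o(1)$.

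Since $\sigma\kappa L^4=o(h)$, we conclude from (\ref{mid}), Lemma \ref{lem-edge} and (\ref{Wlow}) that
\begin{align*}
\frac7{64}&\leq EQ\left(\frac{1-Y+0.07h}\sigma\right)+O(n^{-A})\\
&\leq P(W>1-Y)+O(n^{-A})=P(a\cdot\epsilon>1)+O(n^{-A}).
\end{align*}
This is (\ref{goal}). \hfill$\square$

\end{document}
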